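# COST APPROXIMATION: A SHORT PROOF OF SUBSEQUENTIAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of Patriksson's theorems on the stationarity of accumulation points of the cost approximation algorithm, which minimizes the sum of a smooth function and a closed convex function. For jointly continuous approximating mappings, well-posed subproblems, and a compact level set, we treat gradient mappings with exact line search and strictly monotone mappings with the Armijo rule. For uniformly strongly monotone and Lipschitz mappings, a Lipschitz gradient, and an objective bounded below, we recover the original conclusions for all four step length rules. Both line searches are analyzed through one inequality, which compares the step taken with a fixed trial step. The original assumption on directional derivatives is not needed. Neither is continuity of the convex term when the subproblems are solved exactly.

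**Key words.** cost approximation, nondifferentiable optimization, line search, monotone mappings, stationary points

**AMS subject classifications.** 90C30, 49M37

## 1. Introduction.

Let $u:\Re^n\to\Re\cup\{+\infty\}$ be a proper, lower semicontinuous (l.s.c.) convex function with domain $C$, not necessarily closed, and let $f$ be of class $C^1$ on an open set containing $C$. The problem

$$\text{[NDP]}\qquad \min_{x\in C}\ T(x):=f(x)+u(x)$$

has the stationary set $\Omega:=\{x\in C\mid -\nabla f(x)\in\partial u(x)\}$. We put $T:=+\infty$ outside $C$, and note that $T$ is l.s.c. at each point of $C$.

The cost approximation (CA) algorithm of Patriksson [Pat98] includes conditional gradient, proximal gradient, and Newton-type methods for [NDP]. The main result of [Pat98] is that its accumulation points lie in $\Omega$. There are three versions, according to whether the approximating mappings are gradients of convex functions, strictly monotone, or strongly monotone [Pat98, Thms. 4.1, 4.3, 4.4]. The first two require joint continuity, well-posed subproblems, and a compact level set. The third requires uniform moduli, a Lipschitz continuous $\nabla f$, and a lower bound on $T$.

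We prove all three, together with the truncated variant [Pat98, Thm. 4.2], under the same theorem numbers. The idea is to ignore the size of the step actually taken. We fix a trial step, let the iteration number tend to infinity, and only then let the trial step tend to zero. This removes the closed algorithmic maps, directional derivatives, and maximal monotone operator theory of the original proof. It also removes the case of vanishing step lengths, which later proofs treat separately (see section 5).

## 2. The cost approximation algorithm.

**2.1. The iteration.** Given $x^t\in C$ and a continuous monotone mapping $\Phi^t:C\to\Re^n$, the algorithm finds $y^t\in C$ with

$$-\nabla f(x^t)-g^t\in\partial u(y^t),\qquad g^t:=\Phi^t(y^t)-\Phi^t(x^t). \tag{1}$$

It stops if $x^t$ itself solves this subproblem, which means that $x^t\in\Omega$. Otherwise it sets $d^t:=y^t-x^t$ and $x^{t+1}:=x^t+\ell_td^t$, with $\ell_t$ chosen as in section 3.2. As in [Pat98], only infinite runs are considered.

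**2.2. Conventions and assumptions.** Theorems 4.1–4.3 share the following setting.

*Assumption* 2.1. We have $\Phi^t=\Phi(\cdot,x^t)$, where $\Phi:C\times C\to\Re^n$ is continuous, and monotone in its first argument. The set $L(x^0):=\{x\in C\mid T(x)\le T(x^0)\}$ is compact.

*Remark* 2.1. This makes explicit two properties that [Pat98] uses and regards as automatic. Joint continuity of $\Phi$ is the convention of [Pat98, sect. 2.4], and for gradient mappings it is asserted in Remark 3.1 there. Compactness of $L(x^0)$ is inferred there from boundedness, which is valid if $C$ is closed or $f$ is l.s.c. on $\Re^n$. Section 5.2 shows that Theorem 4.1 is false if either property is omitted. □

In this setting, write

$$A_x:=\Phi(\cdot,x)+\partial u,\qquad b(x):=\Phi(x,x)-\nabla f(x).$$

Each $A_x$ is monotone, and (1) reads $b(x^t)\in A_{x^t}(y^t)$. The well-posedness condition (8) of [Pat98] is

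$$b(x)\in\operatorname{int}(\operatorname{range}A_x). \tag{2}$$

In the *gradient case*, $\Phi=\nabla_y\varphi$ for a function $\varphi(y,x)$ that is continuous on $C\times C$, and convex and $C^1$ in $y$. With $^\circ$ denoting the convex conjugate, the well-posedness condition (9) of [Pat98] is

$$b(x)\in\operatorname{int}\operatorname{dom}\,[\varphi(\cdot,x)+u]^\circ . \tag{3}$$

We use two elementary facts.

* **(F1)** If $h$ is differentiable and $y$ minimizes $h+u$ over $C$, then $-\nabla h(y)\in\partial u(y)$. (Compare $y$ with $y+s(z-y)$, use the convexity of $u$, and let $s\downarrow0$.) For convex $h$, the converse follows from the gradient inequality.
* **(F2)** The graph of $\partial u$ is closed. (Pass to the limit in the subgradient inequality, using that $u$ is l.s.c.)

By (F1), in the gradient case (1) says that $y^t$ minimizes $T_\varphi(\cdot,x^t)$ over $C$, where

$$\begin{aligned}T_\varphi(y,x):={}&f(x)+\nabla f(x)^{\mathrm T}(y-x)+u(y)\\&+\big[\varphi(y,x)-\varphi(x,x)-\Phi(x,x)^{\mathrm T}(y-x)\big].\end{aligned} \tag{4}$$

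The bracket is nonnegative, and $T_\varphi(x,x)=T(x)$. Again by (F1), $x$ minimizes $T_\varphi(\cdot,x)$ if and only if $x\in\Omega$.

Section 3 proves two lemmas, section 4 derives the theorems, and section 5 compares the proof with earlier ones.

## 3. Preliminaries.

**3.1. The search directions.** Define

$$\delta_t:=(g^t)^{\mathrm T}d^t,\qquad \Delta_t:=u(x^t)-u(y^t)-\nabla f(x^t)^{\mathrm T}d^t .$$

The monotonicity of $\Phi^t$ and the subgradient inequality for (1), evaluated at $x^t$, give

$$0\le\delta_t\le\Delta_t. \tag{5}$$

LEMMA 3.1 (bounded directions). *Let Assumption 2.1 hold.*

(a) *If $x^t\to\bar x\in C$ along a subsequence and* (2) *holds at $\bar x$, then $y^t$ is bounded along that subsequence.*

(b) *In the gradient case,* (3) *implies* (2).

*Proof.* (a) Otherwise, $\|y^t\|\to\infty$ and $y^t/\|y^t\|\to e$ along a further subsequence. By (2), there are $\varepsilon>0$ and $z\in C$ with $b(\bar x)+\varepsilon e\in A_{\bar x}(z)$. Adding $\Phi(z,x^t)-\Phi(z,\bar x)$ to this vector gives an element of $A_{x^t}(z)$. Since $A_{x^t}$ is monotone,

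$$\big[\varepsilon e+b(\bar x)-b(x^t)+\Phi(z,x^t)-\Phi(z,\bar x)\big]^{\mathrm T}(z-y^t)\ge0 .$$

The bracket tends to $\varepsilon e$. Dividing by $\|y^t\|$ and taking the limit gives $-\varepsilon\ge0$, which is false.

(b) Let $h:=\varphi(\cdot,x)+u$ on $C$ and $h:=+\infty$ elsewhere. Then $h$ is l.s.c. at the points of $C$. It is also l.s.c. at the other points, because it dominates the sum of $u$ and an affine function. If $v\in\operatorname{int}\operatorname{dom}h^\circ$, then $h^\circ$ is finite at the points $v\pm\varepsilon e_i$ for some $\varepsilon>0$, where the $e_i$ are the coordinate vectors. Hence $h(y)-v^{\mathrm T}y\ge\varepsilon\|y\|_\infty-c$ for some constant $c$. The left side therefore has a minimizer $z$, and $v\in A_x(z)$ by (F1). So the open set in (3) lies in $\operatorname{range}A_x$. □

**3.2. Step length rules.** Fix $\alpha,\beta\in(0,1)$ and $\varepsilon_1,\varepsilon_2>0$, and let $S:=\{1,\beta,\beta^2,\dots\}$. The four rules of [Pat98] are as follows.

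* **(E)** $\ell_t$ minimizes $T(x^t+\ell d^t)$ over $\ell\ge0$.
* **(A′)** For strictly monotone $\Phi^t$, $\ell_t$ is the largest $\ell\in S$ that passes the test $T(x^t+\ell d^t)\le T(x^t)-\alpha\ell\delta_t$.
* **(R)** $\varepsilon_1\le\ell_t\le\min\{1,\,2m_t/M-\varepsilon_2\}$, where $m_t$ is the modulus of strong monotonicity of $\Phi^t$ and $M>0$ is a Lipschitz constant of $\nabla f$ on $C$.
* **(D)** $\ell_t\in[0,1]$, $\ell_t\to0$, and $\sum_t\ell_t=\infty$.

Denote the actual decrease and the linearization error by

$$\theta_t:=T(x^t)-T(x^{t+1}),\qquad r_t(\ell):=\big|f(x^t+\ell d^t)-f(x^t)-\ell\nabla f(x^t)^{\mathrm T}d^t\big| .$$

Since $u(x^t+\ell d^t)\le(1-\ell)u(x^t)+\ell u(y^t)$,

$$T(x^t+\ell d^t)\le T(x^t)-\ell\Delta_t+r_t(\ell),\qquad 0\le\ell\le1. \tag{6}$$

Under Rule A′ we have $\Delta_t\ge\delta_t>0$. As $r_t(\ell)=o(\ell)$, (6) shows that the rule is well defined.

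LEMMA 3.2 (a fixed trial step). *Let $\kappa:=\min\{\alpha,1-\alpha\}$. Put $\sigma_t:=\Delta_t$ under Rule E and $\sigma_t:=\kappa\delta_t$ under Rule A′. Then*

$$\ell\sigma_t\le\theta_t+r_t(\ell)\qquad\text{for all } t \text{ and all }\ell\in S. \tag{7}$$

*Consequently, $\limsup\sigma_t\le0$ along every subsequence on which $\theta_t\to0$, $x^t\to\bar x\in C$, and $d^t\to\bar d$.*

*Proof.* Under Rule E, the left side of (6) is at least $T(x^{t+1})$, which gives (7). Under Rule A′, if $\ell$ passes the test, then $\ell\le\ell_t$, so $\alpha\ell\delta_t\le\theta_t$. If it fails, then (5) and (6) give $(1-\alpha)\ell\delta_t\le r_t(\ell)$. Both $\theta_t$ and $r_t(\ell)$ are nonnegative, so (7) follows.

Now fix $\ell\in S$ so small that $f$ is continuous at $\bar x+\ell\bar d$. Along the subsequence, (7) gives

$$\limsup\sigma_t\le\Big|\frac{f(\bar x+\ell\bar d)-f(\bar x)}{\ell}-\nabla f(\bar x)^{\mathrm T}\bar d\,\Big| .$$

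The right side tends to zero with $\ell$. □

## 4. Convergence results.

Under Assumption 2.1 and Rule E or A′, the iterates stay in the compact set $L(x^0)$, on which $T$ is l.s.c. and hence bounded below. Thus accumulation points exist, $T(x^t)$ decreases to a finite limit $T^*$, and $\theta_t\to0$. A bounded sequence approaches the set of its accumulation points. Once these are shown to be stationary, we therefore also have

$$\operatorname{dist}\big(x^t,\ \Omega\cap L(x^0)\big)\to0. \tag{8}$$

**4.1. Exact line search.**

THEOREM 4.1 (gradient mappings). *Let Assumption 2.1 hold in the gradient case, let* (3) *hold on $L(x^0)$, and use Rule E. Then accumulation points exist, every accumulation point $\bar x$ lies in $\Omega$ and satisfies $T(x^t)\to T(\bar x)$, and* (8) *holds.*

*Proof.* By Lemma 3.1, there is a subsequence on which $x^t\to\bar x$ and $d^t$ converges. Along it, $\limsup\Delta_t\le0$ by Lemma 3.2. The bracket in (4) is nonnegative and $y^t$ is a minimizer, so for every $z\in C$,

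$$T(x^t)-\Delta_t\le T_\varphi(y^t,x^t)\le T_\varphi(z,x^t). \tag{9}$$

The function $T_\varphi(z,\cdot)$ is continuous, since it involves $u$ only through $u(z)$. Taking the limit, and using that $T$ is l.s.c. at $\bar x$, we obtain

$$T_\varphi(\bar x,\bar x)=T(\bar x)\le T^*\le T_\varphi(z,\bar x)\qquad\forall z\in C.$$

Thus $\bar x$ minimizes $T_\varphi(\cdot,\bar x)$, that is, $\bar x\in\Omega$. The choice $z=\bar x$ gives $T^*=T(\bar x)$. □

**4.2. Truncated subproblems.** In the gradient case, (1) may be replaced by a few steps of an inner method $z\mapsto G(z,x)\subseteq C$. Following [Pat98, Assumption 4.1], we require that

1. $G$ is upper semicontinuous, closed, and compact valued on $C\times L(x^0)$;
2. if $x\notin\Omega$ and $z$ does not minimize $T_\varphi(\cdot,x)$, then $T_\varphi(w,x)<T_\varphi(z,x)$ for all $w\in G(z,x)$;
3. $y^t$ results from between $1$ and $\bar k$ steps of $G(\cdot,x^t)$, started at $x^t$ and stopped if a minimizer is reached.

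THEOREM 4.2 (truncation). *Let Assumption 2.1 hold in the gradient case, let $u$ be continuous on $C$, and use Rule E with such an inner method. Then the conclusions of Theorem 4.1 hold.*

*Proof.* An upper semicontinuous, compact valued mapping takes compact sets to compact sets [Ber63]. Applying this $\bar k$ times places all inner iterates in one compact subset of $C$. Let $w^t\in G(x^t,x^t)$ be the first inner iterate. Given an accumulation point $\bar x$, take a subsequence on which $x^t\to\bar x$, $d^t$ converges, and $w^t\to\bar w\in G(\bar x,\bar x)$.

For Rule E, the proof of Lemma 3.2 used only that $y^t\in C$, so $\limsup\Delta_t\le0$. By inner descent, (9) holds with $z=w^t$. In the limit, $T(\bar x)=T^*\le T_\varphi(\bar w,\bar x)$. Condition 2 with $z=x=\bar x$ now forces $\bar x\in\Omega$. □

**4.3. Implementable step length rules.**

THEOREM 4.3 (strictly monotone mappings). *Let Assumption 2.1 hold with $\Phi$ strictly monotone in its first argument, let* (2) *hold on $L(x^0)$, and use Rule A′. Then accumulation points exist, all of them lie in $\Omega$, and* (8) *holds.*

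*Proof.* Given an accumulation point $\bar x$, Lemma 3.1 provides a subsequence on which $x^t\to\bar x$ and $y^t\to\bar y$. By (5),

$$u(y^t)\le T(x^0)-f(x^t)-\nabla f(x^t)^{\mathrm T}d^t.$$

The right side converges and $u$ is l.s.c., so $\bar y\in C$. Lemma 3.2 then gives

$$[\Phi(\bar y,\bar x)-\Phi(\bar x,\bar x)]^{\mathrm T}(\bar y-\bar x)=\lim\delta_t\le0 .$$

Strict monotonicity forces $\bar y=\bar x$. Hence $g^t\to0$, and (1) and (F2) give $\bar x\in\Omega$. □

The last theorem does not use Assumption 2.1.

THEOREM 4.4 (strongly monotone mappings). *Let $T$ be bounded below and $\nabla f$ be $M$-Lipschitz on $C$. Let each $\Phi^t$ be strongly monotone with modulus $m_t>0$ and $M_t$-Lipschitz on $C$, where $\liminf m_t>0$ and $\limsup M_t<\infty$.*

(a) *Under Rule E, A′, or R, every accumulation point of $\{x^t\}$ lies in $\Omega$.*

(b) *If $\{x^t\}$ is bounded, then* (8) *holds under these three rules, and under Rule D some accumulation point lies in $\Omega$.*

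(c) *If $\{x^t\}$ is bounded and $\Omega$ is finite, then $\{x^t\}$ converges to a point of $\Omega$ under Rule A′ or R, and under Rule E if $\{\ell_t\}$ is bounded.*

*Proof.* Put $m:=\inf_tm_t>0$. We have $\delta_t\ge m_t\|d^t\|^2$, and integrating $\nabla f$ along the segment gives $r_t(\ell)\le\frac12M\ell^2\|d^t\|^2$ for $\ell\in[0,1]$. Fix $\ell\in S$ with $M\ell\le\kappa m$. Use (7) for Rules E and A′, and (6) at $\ell_t$ for Rules R and D. In view of (5),

$$\theta_t\ge c_t\|d^t\|^2,\qquad c_t:=\begin{cases}\kappa m\ell/2&\text{(E, A′)},\\ \ell_t(m_t-M\ell_t/2)&\text{(R, D)}.\end{cases}$$

Under Rule R, $c_t\ge\varepsilon_1\varepsilon_2M/2$. Under Rule D, $c_t\ge m\ell_t/2$ for large $t$. The $\theta_t$ telescope and $T$ is bounded below, so $\sum_tc_t\|d^t\|^2<\infty$. Hence $d^t\to0$ under Rules E, A′, and R, and $\liminf\|d^t\|=0$ under Rule D.

On any subsequence with $x^t\to\bar x$ and $d^t\to0$, we have $y^t\to\bar x$ and $\|g^t\|\le M_t\|d^t\|\to0$. So $\bar x\in\Omega$ by (1) and (F2). This proves (a) and the claim for Rule D. Under the other rules, $T(x^t)$ is nonincreasing and $T$ is l.s.c. at $\bar x\in C$, so $\bar x\in L(x^0)$. This completes (b).

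In (c), $x^{t+1}-x^t=\ell_td^t\to0$. Choose $\rho>0$ such that distinct points of $\Omega$ are more than $3\rho$ apart. Eventually each $x^t$ is within $\rho$ of $\Omega$ and each step is shorter than $\rho$. From then on the point of $\Omega$ nearest to $x^t$ does not change, and by (8) it is the limit. □

## 5. Discussion of the convergence analysis.

**5.1. Relation to existing proofs.**

**The original analysis.** In [Pat98], Theorem 4.1 is derived from Zangwill's convergence theorem [Zan69]. Checking its hypotheses takes closedness of the direction map, of the line search map, and of their composition. It also takes a formula for $u'(x;\cdot)$ and the local boundedness theorem for monotone operators. Theorem 4.2 adds the spacer step theorem, and Theorem 4.3 passes to the limit in directional derivatives. Lemmas 3.1 and 3.2 replace all of this.

Three hypotheses disappear as a result: lower semicontinuity of $u'(x;\cdot)$ throughout, continuity of $u$ in Theorem 4.1, and maximality in Theorem 4.3. For Theorem 4.4 the gain is smaller. We keep the standard pattern of sufficient decrease and summation, but (7) treats Rules E and A′ together and needs no lower bound on the Armijo step.

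**Later analyses.** The simplest direct proofs known to us concern minimization subproblems and related Armijo tests. Yagishita [Yag25, Thm. 3.1] treats $\varphi\equiv0$ with $u$ supercoercive and allows a nonmonotone search. Bonettini et al. [BLPP16, Prop. 4.1] treat strongly convex subproblems. Model functions are studied in [OFB19, Prop. 20] and [MaO19].

Each of these proofs singles out the case $\ell_t\to0$ and examines the last rejected step. That step varies with $t$, so they need a remainder estimate that is uniform in $t$, obtained from the mean value theorem or an assumed growth function. Lemma 3.2 needs neither this case nor this estimate, and it covers exact line search as well. Its proof works for any test quantity $\delta_t\in[0,\Delta_t]$. This includes the test of [BLPP16] and the monotone version of the test in [Yag25].

Yang and Pesavento [YaP15] allow pseudoconvex models and both kinds of line search. They assume the boundedness that Lemma 3.1 proves.

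**Borrowed ideas.** Inequality (6) is standard; see [TsY09, Yag25]. Freezing a trial step is the classical way to show that exact line search is a closed map [Zan69]. Fliege and Svaiter [FlS00] use it for the Armijo rule, within the case of vanishing steps. Here it takes the form (7), valid at every iteration for both rules. Lemma 3.1(a) adds a parameter to the usual finite-dimensional argument for the local boundedness of monotone operators (cf. [Roc69]). The limit in (9) follows the proof of Razaviyayn, Hong, and Luo [RHL13, Thm. 1] for models that majorize the objective, with the vanishing of $\Delta_t$ taking the place of majorization.

**5.2. On Assumption 2.1.** The following examples justify Remark 2.1. In both, $u$ is continuous on $C$, $u'(x;\cdot)$ is l.s.c., $\Omega$ is nonempty, $L(x^0)$ is bounded, and (2) and (3) hold.

*Example* 1 ($\Phi$ not jointly continuous). Let $u$ be the indicator function of $C=[0,1]^2$ and let $f(x)=x_1^2-x_2$, so that $\Omega=\{(0,1)\}$. With $d=y-x$, put

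$$\varphi(y,x):=\Big(\tfrac1{18}x_1^4+x_2^2+x_1^2d_1^2+(2d_2-3x_1d_1)^2\Big)^{1/2}.$$

This function is jointly continuous and convex in $y$. It is smooth in $y$ for $x\ne0$, and $\varphi(y,0)=2y_2$ on $C$.

Let $p(a):=(a,2a^2/3)$ for $0<a\le1$. For $x=p(a)$ and $y=p(a/2)$ we have $d=-(a,a^2)/2$ and $\varphi(y,x)=a^2$. Therefore

$$\nabla_y\varphi(x,x)=0,\qquad\nabla_y\varphi(y,x)=(-2a,1)=-\nabla f(x),\qquad\nabla f(y)^{\mathrm T}d=0 .$$

So $y$ solves (1), and since $f$ is convex, Rule E takes the unit step. The iterates $p(2^{-t})$ converge to $0\notin\Omega$. □

*Example* 2 ($L(x^0)$ not closed). Let $u(x)=1/x_1$ on $C=\{x\in\Re^2\mid x_1>0\}$, let $\varphi(y,x)=\frac12\|y\|^2$, and choose $f$ so that

$$T(x)=1+(x_1-1)^3+\big(x_2/\sqrt{x_1}-1\big)^2 .$$

Then $\Omega=\{(1,1)\}$ and $T(1,1)=1$. Take $x^0=(1/4,1/2)$, so that $T(x^0)<1$. On $L(x^0)$ we have $x_1<1$ and $0<x_2<2\sqrt{x_1}$, so its closure adds only the origin. Along any segment in $C$ that approaches the origin, $T$ tends to $1$. Every line therefore meets $L(x^0)$ in a compact set, and Rule E is well defined, as is Rule A′. Under either rule the iterates remain in $L(x^0)$, whose closure misses $\Omega$. □

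**5.3. Concluding remarks.** Rules E and A′ enter the proofs of stationarity only through descent and inequality (7). The same conclusions therefore hold for any update that decreases $T$ at least as much as the rule in question. We have not revisited the residual-based inexact variant or the local linear rate [Pat98, Thms. 4.5, 4.6].
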